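# Minimax Rates for Metric Learning from Perceptual Adjustment Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A perceptual adjustment query asks a person to move an item along a given direction until it stops looking similar to the original. Under a Mahalanobis model, the squared answer is a noisy reciprocal of a quadratic form in an unknown low-rank matrix. Xu et al. (2023) introduced these inverted measurements and gave an estimator whose error decays like $N^{-1/3}$ in the number of queries, leaving the optimal rate open. We determine the minimax rate up to absolute constants for every dimension $d$, rank $r$, relative noise level $\nu\le1$, and sample size $N\gtrsim rd$. For $r\ge3$ the rate is $\min\{\nu\sqrt{rd/N},(\nu^2d/N)^{1/4}\}$. One convex program attains it without repeated queries, knowledge of the rank, or any assumption on the condition number. Ranks one and two have faster rates, with $\sqrt{d/N}$ replaced by $N^{-1/2}+d/N$ and $N^{-1/2}+\sqrt{d/(N\log(N/d))}$ respectively, and we attain these efficiently as well.

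## 1. Introduction

Metric learning from human feedback seeks a distance on $\mathbb R^d$ that agrees with perceived similarity. The standard linear model is the squared Mahalanobis distance $(x-x')^\top M^*(x-x')$, where $M^*$ is positive semi-definite (p.s.d.) and often has low rank. Most methods learn $M^*$ from binary comparisons (Mason et al., 2017), which carry at most one bit each.

Xu, McRae, Wang, Davenport, and Pananjady (2023) proposed a query with a real-valued answer. In a *perceptual adjustment query* (PAQ), the user slides along a path $x+\gamma a$ and reports the value of $\gamma$ at which the item becomes dissimilar to $x$. Ordinary matrix sensing fixes a measurement vector and observes a quadratic form. A PAQ fixes the value of the quadratic form and observes the length of the vector. This inversion causes two difficulties:

- The noise enters the sensing matrix $\gamma^2aa^\top$, so least squares is biased.
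- The answer is very large when $a$ is close to the kernel of $M^*$, so the sensing matrix is heavy-tailed.

Xu et al. address these by averaging repeated queries and truncating the answers. Their guarantee decays like $N^{-1/3}$, whereas ordinary matrix sensing achieves $N^{-1/2}$. This leaves open whether inversion has an inherent statistical cost, and what the optimal rate is. We answer both questions.

### 1.1 Formulation

We observe $N$ i.i.d. pairs $(a_i,\gamma_i)$ with $a_i\sim\mathcal N(0,I_d)$ and
$$\gamma_i^2\,a_i^\top M^*a_i=y+\eta_i .$$
Here $y>0$ is a known similarity threshold. Given $a_i$, the noise $\eta_i\ge-y$ has mean zero and variance at most $\nu^2y^2$.

Rescaling $M^*$ only rescales the answers, so we measure error relative to $\operatorname{tr}M^*$. The *minimax error* $\mathcal R(N,d,r,\nu)$ is the infimum of all $\rho$ for which some estimator satisfies
$$P\big(\|\hat M-M^*\|_F\le\rho\operatorname{tr}M^*\big)\ge 3/4$$
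for every nonzero p.s.d. $M^*$ of rank at most $r$ and every such noise distribution.

### 1.2 Main Results

For an absolute constant $C$ and all $0<\nu\le1$, $1\le r\le d$, and $N\ge Crd$, we prove (Theorem 10)
$$
\mathcal R(N,d,r,\nu)\asymp
\begin{cases}
\nu\left(\dfrac1{\sqrt N}+\dfrac dN\right) & r=1,\\[3mm]
\nu\left(\dfrac1{\sqrt N}+\sqrt{\dfrac d{N\log(N/d)}}\right) & r=2,\\[3mm]
\min\left\{\nu\sqrt{\dfrac{rd}N},\ \left(\dfrac{\nu^2d}N\right)^{1/4}\right\} & r\ge3,
\end{cases}
\tag{1}
$$
where $\asymp$ hides only absolute constants. Write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $M^*$.

- For a fixed bounded noise distribution and $r>8$, the bound of Xu et al. has order $(\lambda_1^2/\lambda_r)\,r^{3/2}(d/N)^{1/3}$. Ours has order at most $\lambda_1r^{3/2}(d/N)^{1/2}$ for every $r$.
- Our upper bounds need only two moments of the noise, whose distribution may depend on the query direction. Our lower bounds hold for known, bounded, independent noise. Hence (1) is also the minimax rate in the noise model of Xu et al.
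- The general upper bound extends to matrices that are only approximately low rank (Theorem 3).

### 1.3 Choosing the Loss Function

Put $g_i=\gamma_i^2/y$ and $\varepsilon_i=\eta_i/y$. The least squares loss $\frac12(g_i\,a_i^\top Ma_i-1)^2$ has gradient $\varepsilon_ig_i\,a_ia_i^\top$ at $M^*$. Both difficulties come from the factor $g_i$, which is correlated with $\varepsilon_i$ and heavy-tailed. Dividing the loss by $g_i$ and dropping a constant gives
$$\tfrac12g_i\,(a_i^\top Ma_i)^2-a_i^\top Ma_i .\tag{2}$$
The gradient at $M^*$ is now $\varepsilon_ia_ia_i^\top$, which has mean zero. The factor $g_i$ remains only in the Hessian, where large values help.

At ranks one and two, the rare very large answers carry most of the information about the range of $M^*$. There we add steps that give those answers more weight.

### 1.4 Outline

Section 2 sets up the model. Section 3 proves the upper bound for general rank, and Section 4 treats ranks one and two. Section 5 proves the matching lower bounds. Section 6 discusses earlier work. Two technical lemmas are proved in the appendices.

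## 2. Model and Basic Observations

### 2.1 Assumptions and Notation

With $\xi=1+\varepsilon$, each observation is an independent copy of $(a,g)$, where
$$a\sim\mathcal N(0,I_d),\qquad g=\xi/q,\qquad q=a^\top M^*a,\tag{Query Assumption}$$
$$\xi\ge0,\qquad \mathbb E[\varepsilon\mid a]=0,\qquad\mathbb E[\varepsilon^2\mid a]\le\nu^2 .\tag{Noise Assumption}$$
We write $T=\operatorname{tr}M^*>0$ and $\kappa=d/N$. The letters $c,C$ denote positive absolute constants that may change between lines. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $\|X\|_s$ for the $L_s$ norm of a random variable. For symmetric $\Delta$, set
$$\|\Delta\|_{L_2}^2=\mathbb E(a^\top\Delta a)^2=2\|\Delta\|_F^2+(\operatorname{tr}\Delta)^2 .$$

We use two facts about a nonzero polynomial $p$ of degree at most two in a Gaussian vector:
$$\|p\|_s\le(s-1)\|p\|_2\quad(s\ge2),\qquad\qquad P(|p|\le t\|p\|_2)\le C\sqrt t\quad(t>0).\tag{3}$$
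The first is hypercontractivity (Janson, 1997), and the second is due to Carbery and Wright (2001).

### 2.2 Convexity and the P.S.D. Cone

For $\tau\in(0,\infty]$, let $\psi(z)=\max\{-\tau,\min\{z,\tau\}\}$. Our basic estimator is
$$\hat M\in\arg\min_{M\succeq0}R_N(M),\qquad R_N(M)=\frac1N\sum_{i=1}^N\int_0^{a_i^\top Ma_i}\psi(g_is-1)\,ds .\tag{4}$$
Since $g_i\ge0$, each integrand is continuous and nondecreasing. Thus $R_N$ is convex and differentiable. For $\tau=\infty$ the summands are (2), and a finite $\tau$ gives their Huber version.

Program (4) has no penalty term. The next observation shows that the p.s.d. constraint already controls the nuclear norm of the error. Let $t_k=\sum_{j>k}\lambda_j$.

**Observation 1.** *If $M\succeq0$ and $\Delta=M-M^*$, then $\|\Delta\|_*\le4\sqrt k\,\|\Delta\|_{L_2}+2t_k$ for $1\le k\le d$.*

*Proof.* Let $P$ project onto the top $k$ eigenvectors of $M^*$, and let $Q=I-P$. Both $QMQ$ and $QM^*Q$ are p.s.d., so
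$$\|Q\Delta Q\|_*\le\operatorname{tr}(Q\Delta Q)+2t_k\le|\operatorname{tr}\Delta|+\sqrt k\|\Delta\|_F+2t_k .$$
The remainder is $P\Delta+Q\Delta P$. Each of its two terms has rank at most $k$, and hence nuclear norm at most $\sqrt k\|\Delta\|_F$. ∎

## 3. Recovery at Every Rank

We bound the gradient of $R_N$ at $M^*$ from above, and its growth away from $M^*$ from below. Both steps use the following lemma, proved in Appendix A. The parameter $\bar d\ge d$ sets the confidence level.

**Lemma 1.** *Let $(a_i,\zeta_i)$ be i.i.d. copies of $(a,\zeta)$, where $a\sim\mathcal N(0,I_d)$, $|\zeta|\le b$, and $\mathbb E[\zeta^2\mid a]\le v^2$. Put $W=\frac1N\sum_i\zeta_ia_ia_i^\top-\mathbb E[\zeta aa^\top]$. For $\bar d\ge d$, with probability at least $1-e^{-6\bar d}$,*
$$\|W\|_{\rm op}\le C\Big(v\sqrt{\bar d/N}+b\,\bar d/N\Big).$$
*The same bound with $\bar d=d$ holds for $\mathbb E\|W\|_{\rm op}$.*

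For the growth bound, define
$$\mathcal K=\{D=D^\top:\ \|D\|_{L_2}=1,\ \|D\|_*\le6\sqrt k\},$$
$$h=4\nu(1+\nu),\qquad\omega_i=\xi_i\,\mathbf 1\{|\varepsilon_i|\le h,\ q_i\le288\}.$$
Note that $0\le\omega_i\le1+h\le5(1+\nu^2)$ and $\mathbb E[\omega_i^2\mid a_i]\le1+\nu^2$.

**Lemma 2.** *If $T=1$ and $N\ge C(1+\nu^2)k\bar d$, then with probability at least $1-e^{-6\bar d}$,*
$$\inf_{D\in\mathcal K}\frac1N\sum_{i=1}^N\omega_i\mathbf 1\{|a_i^\top Da_i|\ge1/4\}\ge c .$$

*Proof.* Let $\phi(z)=\min\{1,(4|z|-1)_+\}$. This function is 4-Lipschitz and lies between $\mathbf 1\{|z|\ge1/2\}$ and $\mathbf 1\{|z|\ge1/4\}$.

Fix $D\in\mathcal K$. By (3) and the Paley–Zygmund inequality, $P(|a^\top Da|\ge1/2)\ge1/144$. Since $\mathbb Eq=1$, we have $P(q>288)\le1/288$. Also,
$$\mathbb E[\xi\mathbf 1\{|\varepsilon|>h\}\mid a]\le\nu^2/h^2+\nu^2/h\le1/2 .$$
Together these give $\mathbb E[\omega\phi(a^\top Da)]\ge1/576$.

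Now let
$$U=\sup_{D\in\mathcal K}\Big(\mathbb E[\omega\phi(a^\top Da)]-\frac1N\sum_i\omega_i\phi(a_i^\top Da_i)\Big).$$
With independent random signs $\sigma_i$, symmetrization and contraction give
$$\mathbb EU\le8\,\mathbb E\sup_{D\in\mathcal K}\frac1N\sum_i\sigma_i\omega_i\,a_i^\top Da_i\le48\sqrt k\;\mathbb E\Big\|\frac1N\sum_i\sigma_i\omega_ia_ia_i^\top\Big\|_{\rm op}.$$
By Lemma 1 this is at most $C\sqrt{(1+\nu^2)kd/N}$.

For functions with values in $[0,b]$ and second moments at most $v^2$, Talagrand's inequality (Boucheron et al., 2013, Chapter 12) states that $U\le2\mathbb EU+C(v\sqrt{s/N}+bs/N)$ with probability at least $1-e^{-s}$. Take $b=1+h$, $v^2=1+\nu^2$, and $s=6\bar d$. The assumption on $N$ then gives $U\le1/1152$. ∎

**Theorem 3.** *Let $\nu>0$, $\bar d\ge d$, $1\le k\le d$, and $N\ge C(1+\nu^2)k\bar d$. Set $\tau=\nu\sqrt{N/\bar d}$. With probability at least $1-e^{-5\bar d}$, Program (4) has a minimizer, and every minimizer satisfies*
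$$\|\hat M-M^*\|_F\le C\nu T\sqrt{\frac{k\bar d}N}+\frac{t_k}{\sqrt k}.$$
*If $|\varepsilon|\le b$ almost surely, the same holds for $\tau=\infty$ after adding $CbT\sqrt k\,\bar d/N$ to the bound.*

*Proof.* Program (4) is equivariant under rescaling, so assume $T=1$. Let $\epsilon_0=\nu\sqrt{k\bar d/N}$ in the first case, and $\epsilon_0=\nu\sqrt{k\bar d/N}+b\sqrt k\,\bar d/N$ in the second. Put $\rho=C_0\epsilon_0+t_k/\sqrt k$ for a large constant $C_0$.

Consider any p.s.d. matrix $M=M^*+\rho D$ with $\|D\|_{L_2}=1$. Observation 1 shows that $D\in\mathcal K$. With $z_i=a_i^\top Da_i$,
$$\langle\nabla R_N(M),D\rangle=\frac1N\sum_i\psi(\varepsilon_i)z_i+\frac1N\sum_i\big[\psi(\varepsilon_i+\rho g_iz_i)-\psi(\varepsilon_i)\big]z_i .\tag{5}$$

For the first sum, we have $|\mathbb E[\psi(\varepsilon)\mid a]|\le\nu^2/\tau\le\epsilon_0$ and $\mathbb E|a^\top Da|\le1$. Apply Lemma 1 with $\zeta=\psi(\varepsilon)$ and $v=\nu$. Uniformly over $\mathcal K$, the first sum has absolute value at most $\epsilon_0+6\sqrt k\|W\|_{\rm op}\le C\epsilon_0$.

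Every term of the second sum is nonnegative, because $\psi$ is nondecreasing. The assumption on $N$ gives $h\le\tau/2$. If $\omega_i>0$, then $|\varepsilon_i|\le\tau/2$ and $g_i\ge\omega_i/288$. If also $|z_i|\ge1/4$, the $i$th term is at least
$$|z_i|\min\{\rho g_i|z_i|,\tau/2\}\ge c\,\omega_i\min\{\rho,\tau/(1+h)\}.$$
The last minimum is at least $C_0\epsilon_0$, once the constant in the assumption on $N$ is large compared with $C_0$. By Lemma 2, expression (5) is therefore at least $(cC_0-C)\epsilon_0>0$, simultaneously for all such $M$.

By convexity, every feasible matrix farther than $\rho$ from $M^*$ in $\|\cdot\|_{L_2}$ has strictly larger loss than the point at distance $\rho$ on the segment joining them. So the minimum is attained, and only within distance $\rho$. Finally, $\|\cdot\|_F\le\|\cdot\|_{L_2}$, and the failure probability is at most $2e^{-6\bar d}\le e^{-5\bar d}$. ∎

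The estimator does not depend on $k$. With $\tau=\infty$ it has no tuning parameter at all.

## 4. Faster Recovery at Ranks One and Two

In this section $r\in\{1,2\}$, $\nu\le1$, and $\kappa$ is below a small absolute constant. We split the sample into three parts of size $n=\lfloor N/3\rfloor$.

### 4.1 A Pilot Estimate and Two Refinements

Apply Theorem 3 to the first part with $k=r$ and $\bar d=d$, and keep the top $r$ eigenvalues of the result. Call this matrix $\tilde M$. It is a best rank-$r$ approximation of $\hat M$, so truncation at most doubles the error. Thus $\|\tilde M-M^*\|_F\le C\nu\sqrt\kappa\,T\le T/4$ with probability at least $0.99$. We condition on such a pilot.

Rotate and rescale so that $\tilde M=\operatorname{diag}(1,\lambda,0,\dots,0)$ with $0\le\lambda\le1$, where $\lambda=0$ if $r=1$. Then $4/5\le T\le4$. Write $a=(u,w)$ with $u\in\mathbb R^r$, and
$$\Delta=M^*-\tilde M=\begin{pmatrix}A&B^\top\\B&F\end{pmatrix},\qquad\|\Delta\|_F\le\delta:=C\nu\sqrt\kappa .$$
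The value $\tilde q=a^\top\tilde Ma$ depends only on $u$. Put $x=q/\tilde q-1=a^\top\Delta a/\tilde q$. Since $F$ is a block of $M^*$, its rank is at most two. Integrating over $w$ therefore gives
$$\mathbb E[\tilde qx\mid u]=u^\top Au+\operatorname{tr}F,\qquad\mathbb E[\tilde qx\,w\mid u]=2Bu,\qquad\mathbb E[x^2\mid u]^{1/2}\le\frac{C\delta(1+|u|^2)}{\tilde q}.\tag{6}$$

We do not observe $x$, but a clipped residual can replace it.

**Lemma 4.** *Let $0<\alpha\le1/2$, $Y=1-\min\{g\tilde q,\alpha^{-2}\}$, and $\varrho=\mathbb E[Y\mid a]-x$. For every $u$ with $\tilde q>0$ and $\mathbb E[x^2\mid u]\le\nu^2\alpha^2$,*
$$\mathbb E[\varrho^2\mid u]^{1/2}\le C\nu\alpha^2,\qquad\mathbb E[Y^2\mid u]\le C\nu^2,\qquad\mathbb E\big[Y^2|w|^2\bigm| u\big]\le C\nu^2d .$$

*Proof.* Put $L=\alpha^{-2}\ge4$, and note that $g\tilde q=\xi/(1+x)$.

Suppose first that $|x|\le1/2$. Then
$$\mathbb E[Y\mid a]=x-\frac{x^2}{1+x}+\mathbb E\Big[\Big(\frac\xi{1+x}-L\Big)_+\Bigm|a\Big].$$
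The positive part is at most $2(\varepsilon-L/4)_+\le2\varepsilon^2/L$. Also, $|Y|\le|x-\varepsilon|/(1+x)\le2|x|+2|\varepsilon|$.

If $|x|>1/2$, we use $|Y|\le L$, $|x|\le2x^2$, and $1\le16x^4$. In both cases,
$$|\varrho|\le C(\nu^2/L+x^2+Lx^4),\qquad\mathbb E[Y^2\mid a]\le C(\nu^2+x^2+L^2x^4).$$

Given $u$, the variable $x$ is a quadratic polynomial in $w$. By (3), its conditional $L_8$ norm is at most $7\nu\alpha$. The two right-hand sides above thus have conditional $L_2$ norms at most $C\nu\alpha^2$ and $C\nu^2$. This proves the first two claims. The third follows from Cauchy–Schwarz and $\mathbb E|w|^4\le3d^2$. ∎

The first refinement estimates the small block $A$.

**Lemma 5.** *From the second part of the sample we can compute $\hat A$ such that $\|\hat A-A\|_F\le C\nu(N^{-1/2}+\kappa)$ with probability at least $0.95$.*

*Proof.* Let $E_0=\{u:1\le|u_1|\le2,\ |u_r|\le2\}$. The functions $1$ and $u_ju_l$, for $j\le l\le r$, are linearly independent on $E_0$. Their dual basis in $L_2$ gives a bounded matrix-valued function $\Phi$, supported on $E_0$ and depending only on $r$, such that
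$$\mathbb E[\Phi(u)(u^\top A'u+s)]=A'\quad\text{for all symmetric }A'\text{ and all }s\in\mathbb R .$$
On $E_0$ we have $1\le\tilde q\le8$. By (6), Lemma 4 applies there with $\alpha=C\sqrt\kappa$.

Define $\hat A=\frac1n\sum_i\Phi(u_i)\tilde q_iY_i$. By (6) and Lemma 4, its bias has norm at most $C\nu\kappa$, and $\mathbb E\|\hat A-\mathbb E\hat A\|_F^2\le C\nu^2/n$. Chebyshev's inequality finishes the proof. ∎

The second refinement selects queries that are nearly orthogonal to a given direction. It uses Gaussian rejection sampling, as in Diakonikolas et al. (2018).

**Observation 2.** *Let $v$ be a unit vector, $0<t\le1$, and $\Lambda=I-(1-t)vv^\top$. Keep each observation independently with probability $\exp(-(t^{-2}-1)(v^\top a)^2/2)$. The overall acceptance probability is $t$. The kept pairs $(\Lambda^{-1}a,g)$ satisfy the Query and Noise Assumptions with the matrix $\Lambda M^*\Lambda$.*

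*Proof.* The standard Gaussian density times the acceptance function equals $t$ times the density of $\mathcal N(0,\Lambda^2)$. Acceptance is independent of $\xi$ given $a$, so the conditional law of $\xi$ is unchanged. ∎

By the Chernoff bound, $m$ observations yield at least $mt/2$ kept pairs with probability at least $1-e^{-mt/8}$.

### 4.2 The Rank-One Case

**Theorem 6.** *If $r=1$, $\nu\le1$, and $N\ge Cd$, there is an estimator with Frobenius error at most $C\nu T(N^{-1/2}+\kappa)$ with probability at least $3/4$.*

*Proof.* Write $M^*=\theta\theta^\top$. We estimate the direction of $\theta$ from the third part of the sample, in stages $j=0,\dots,J$. Stage $j$ uses $t=2^{-j}$ and starts with a unit vector $v$ such that $\sin\angle(v,\theta)\le t$. Any $v$ works for $j=0$.

Put $\bar d=d+J-j$. Apply Observation 2 to $2C_1\bar d/t$ fresh observations, where $C_1$ is a large integer. Apply Theorem 3 with $k=1$ to the first $C_1\bar d$ kept pairs. Except with probability $2e^{-5\bar d}$, we obtain $M'$ with
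$$\|M'-\theta'\theta'^\top\|_F\le\frac\nu{32}|\theta'|^2,\qquad\text{where }\theta'=\Lambda\theta\text{ and }|\theta'|\le\sqrt2\,t|\theta| .$$

Let $pp^\top$ be a best rank-one approximation of $M'$. For the analysis, choose the sign of $p$ so that $p^\top\theta'\ge0$. Then
$$\frac\nu{16}|\theta'|^2\ge\|pp^\top-\theta'\theta'^\top\|_F\ge\frac{|p-\theta'|\,|p+\theta'|}{\sqrt2}\ge\frac{|p-\theta'|\,|\theta'|}{\sqrt2}.$$
Hence $|p-\theta'|\le\nu t|\theta|/8$.

Set $\hat\theta=\Lambda^{-1}p$. The error $\hat\theta-\theta$ has a component of length at most $\nu|\theta|/8$ along $v$, and one of length at most $\nu t|\theta|/8$ orthogonal to $v$. Since $\sin\angle(v,\theta)\le t$, the component of $\hat\theta$ orthogonal to $\theta$ has length at most $\nu t|\theta|/4$. Also, $|\hat\theta|\ge|\theta|/2$. Therefore
$$\sin\angle(\hat\theta,\theta)\le\nu t/2,$$
and $\hat\theta/|\hat\theta|$ can start the next stage.

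The number of observations used is
$$\sum_{j=0}^J2C_1(d+J-j)2^j\le8C_1d\,2^J .$$
Take the largest $J$ for which the right-hand side is at most $n$, so that $2^{-J}\le C\kappa$. The total failure probability is at most $2\sum_{i\ge0}e^{-5(d+i)}<0.02$.

Let $V$ and $\hat V$ be the projectors onto $\theta$ and the final $\hat\theta$. We have shown that $\|\hat V-V\|_F\le C\nu\kappa$. Moreover, $M^*=(1+A)V/V_{11}$ and $V_{11}=(1+A)/T\ge1/8$. By Lemma 5, the output $(1+\hat A)\hat V/\hat V_{11}$ has the claimed error. ∎

### 4.3 The Rank-Two Case

**Theorem 7.** *If $r=2$, $\nu\le1$, and $N\ge Cd$, there is an estimator with Frobenius error at most $C\nu T\big(N^{-1/2}+\sqrt{\kappa/\log(1/\kappa)}\big)$ with probability at least $3/4$.*

*Proof.* Put $\ell=\log(1/\kappa)$. We use the third part of the sample in one of two ways, according to the second eigenvalue $\lambda$ of the pilot.

**Case 1: $\lambda<\kappa^{1/4}$.** Apply Observation 2 with $v=e_1$ and $t=\kappa^{1/8}$. Since $\Delta$ has rank at most four,
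$$\operatorname{tr}(\Lambda M^*\Lambda)\le t^2+\lambda+\|\Delta\|_*\le C\kappa^{1/4}.$$
With probability at least $0.99$, we keep at least $nt/2\ge Cd$ pairs. Theorem 3 with $k=2$ then estimates $\Lambda M^*\Lambda$ with error at most $C\nu\kappa^{1/4}\sqrt{\kappa/t}$.

Multiply this estimate by $\Lambda^{-1}$ on both sides. Every entry other than $(1,1)$ is scaled by at most $1/t$, so the total error on those entries is at most
$$C\nu\kappa^{3/4}t^{-3/2}=C\nu\kappa^{9/16}\le C\nu\sqrt{\kappa/\ell}.$$
For the $(1,1)$ entry we use $1+\hat A_{11}$ from Lemma 5.

**Case 2: $\lambda\ge\kappa^{1/4}$.** The upper-left $2\times2$ block $M_0$ of $M^*$ has least eigenvalue at least $\lambda-\delta\ge\lambda/2$. As $M^*$ has rank at most two, $F=BM_0^{-1}B^\top$. Hence
$$\|F\|_F\le2\delta^2/\lambda\le C\nu\kappa^{3/4},$$
and we estimate $F$ by zero. Lemma 5 estimates $A$, so it remains to estimate $B$.

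Define
$$E_1=\{u:\kappa^{1/16}\le|u_1|\le1,\ |u_2|\le|u_1|\},\qquad\beta(u)=\frac{\mathbf 1_{E_1}(u)}{u_1^4},\qquad H=\mathbb E[\beta(u)uu^\top].$$
By symmetry, $H$ is diagonal. The Gaussian density is bounded above and below on $E_1$, so both diagonal entries have order $\int_{\kappa^{1/16}}^1ds/s\asymp\ell$.

On $E_1$ we have $\kappa^{1/8}\le u_1^2\le\tilde q\le2u_1^2$. By (6), Lemma 4 applies there with $\alpha=C\kappa^{3/8}$. Set
$$\hat B=\frac1{2n}\sum_i\beta(u_i)\,\tilde q_iY_i\,w_iu_i^\top H^{-1}.$$
If $Y_i$ were replaced by $x_i$, the mean would be exactly $B$, by (6). Bessel's inequality gives $|\mathbb E[\varrho w\mid u]|\le\mathbb E[\varrho^2\mid u]^{1/2}$. Therefore
$$\|\mathbb E\hat B-B\|_F\le\frac{C\nu\alpha^2}\ell\,\mathbb E\frac{\mathbf 1_{E_1}}{|u_1|}\le C\nu\kappa^{3/4}.$$
The last bound in Lemma 4 gives
$$\mathbb E\|\hat B-\mathbb E\hat B\|_F^2\le\frac{C\nu^2d}{n\ell^2}\,\mathbb E\frac{\mathbf 1_{E_1}}{u_1^2}\le\frac{C\nu^2\kappa}\ell .$$
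Since $\kappa^{3/4}\le C\sqrt{\kappa/\ell}$, Chebyshev's inequality gives $\|\hat B-B\|_F\le C\nu\sqrt{\kappa/\ell}$ with probability at least $0.95$.

In either case the failure probabilities sum to less than $1/4$. ∎

Both estimators use $O(\log(N/d))$ instances of Program (4), together with eigendecompositions and sample averages. Replacing an output by its nearest p.s.d. matrix of rank at most $r$ at most doubles the error.

## 5. How Well Can Any Estimator Do?

We use one bounded noise distribution throughout. Let $\varphi(z)=\cos(\pi z/2)\mathbf 1\{|z|\le1\}$, and let $Z$ have density $f=\varphi^2$, independently of $a$. For $\nu\le1$ put
$$\xi=e^{\nu Z/4}\big/\,\mathbb Ee^{\nu Z/4}.$$
Then $\mathbb E\xi=1$ and $|\xi-1|\le e^{\nu/2}-1\le\nu$. Up to a known constant,
$$\tfrac4\nu\log g=Z-\tfrac4\nu\log q .\tag{7}$$

Distinct translates of $f$ have infinite Kullback–Leibler divergence, so we bound mutual information directly. The next lemma is proved in Appendix B.

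**Lemma 8.** *If $S$ is a real random variable independent of $Z$, then $I(S;S+Z)\le C\log(1+\|S\|_4^2)$.*

Fix an integer $1\le k\le d/2$ and a number $z>0$. Let $G\in\mathbb R^{(d-k)\times k}$ have independent $\mathcal N(0,\nu^2z/d)$ entries, and take the random rank-$k$ matrix
$$M^*=\begin{pmatrix}I_k\\G\end{pmatrix}\begin{pmatrix}I_k\\G\end{pmatrix}^{\!\top}.\tag{8}$$

**Lemma 9.** *The mutual information between $G$ and the $N$ observations is at most $CN\,J_k(z)$, where $J_k(z)=\mathbb E\log(1+z/\chi_k^2)$. Moreover,*
$$J_1(z)\le\sqrt{2\pi z},\qquad J_2(z)\le Cz\log(e/z)\ \text{ for }z\le1,\qquad J_k(z)\le3z/k\ \text{ for }k\ge3 .$$

*Proof.* The observations are i.i.d. given $G$, and $a$ is independent of $G$. So the information is at most $N\,I(G;g\mid a)$.

Fix $a=(u,w)$ with $0\ne u\in\mathbb R^k$, and put $s^2=\nu^2z|w|^2/d$. Then $q=|u+G^\top w|^2$, where $G^\top w\sim\mathcal N(0,s^2I_k)$. As a function of $G$, the variable $q$ has mean $\mu=|u|^2+ks^2$ and variance
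$$4s^2|u|^2+2ks^4\le4s^2\mu .$$
Thus $X=q/\mu$ satisfies $\|X-1\|_8\le14s/|u|$, by (3).

On $\{X\ge1/2\}$ we have $|\log X|\le2|X-1|$. The second inequality in (3) gives $P(X\le t)\le C\sqrt t$, and hence $\mathbb E[\log^8X;\,X<1/2]\le C$. By the Cauchy–Schwarz and Markov inequalities,
$$\mathbb E[\log^4X;\,X<1/2]\le C\,P(X<1/2)^{1/2}\le C\|X-1\|_8^4 .$$
It follows that $\|\log X\|_4\le Cs/|u|$.

By (7), we can apply Lemma 8 with $S=-(4/\nu)\log X$. Averaging over $a$ and using Jensen's inequality in $|w|^2$ gives
$$I(G;g\mid a)\le C\,\mathbb E\log\Big(1+\frac{Cz|w|^2}{d|u|^2}\Big)\le CJ_k(z).$$

It remains to bound $J_k$. For $k=1$, use $\int_{\mathbb R}\log(1+z/u^2)\,du=2\pi\sqrt z$. For $k=2$, the density of $\chi_2^2$ is at most $1/2$, so
$$J_2(z)\le z+\tfrac12\int_0^1\log(1+z/s)\,ds\le Cz\log(e/z).$$
For $k\ge3$, use $\mathbb E[1/\chi_k^2]=1/(k-2)$. ∎

The three bounds on $J_k$ correspond to the three cases of (1).

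**Theorem 10.** *There is an absolute constant $C$ such that (1) holds for all $0<\nu\le1$, $1\le r\le d$, and $N\ge Crd$. The lower bounds hold even if the noise has a known distribution, is independent of the queries, and satisfies $|\eta|\le\nu y$.*

*Proof.* **Upper bounds.** Theorems 6 and 7 cover $r\le2$. For $r\ge3$, Theorem 3 with $k=r$ and $\bar d=d$ gives $C\nu\sqrt{r\kappa}$. This is the smaller term in (1) unless $r>1/(\nu\sqrt\kappa)$. In that case take $k=\lceil1/(\nu\sqrt\kappa)\rceil\le r$ and use $t_k\le T$, which gives $C(\nu^2\kappa)^{1/4}$.

**A lower bound from the scale.** Compare $e_1e_1^\top$ with $e^{\nu s/4}e_1e_1^\top$, where $s=1/(4\pi\sqrt N)$. By (7), the squared Hellinger distance for one observation is
$$\int(\varphi(x-s)-\varphi(x))^2dx\le\pi^2s^2 .$$
The total variation distance for $N$ observations is then at most $\pi s\sqrt N=1/4$. An estimator with relative error below $c\nu s$ with probability $3/4$ under both matrices would force this distance to be at least $1/2$. Hence $\mathcal R\ge c\nu/\sqrt N$. This proves the lower bounds for $d\le5$, so assume $d\ge6$.

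**A lower bound from the range.** Use the prior (8) with the following parameters, where $c_1$ is a small constant.

| Rank | $k$ | $z$ |
|---|---|---|
| $r=1$ | $1$ | $c_1\kappa^2$ |
| $r=2$ | $2$ | $c_1\kappa/\log(1/\kappa)$ |
| $r\ge3$ | $\min\{r,\lfloor d/2\rfloor,\lfloor1/(\nu\sqrt\kappa)\rfloor\}$ | $c_1k^2\kappa$ |

In the last row $k\ge3$, and in every row $\nu^2z\le1$. By Lemma 9, the mutual information $I$ between $G$ and the data satisfies $I\le kd/2\le m$, where $m=k(d-k)$.

Put $R=e^{-21}\nu\sqrt{zm/d}$. A ball of radius $R$ in $\mathbb R^m$ has volume at most $(2\pi eR^2/m)^{m/2}$. The density of $G$ is at most $(2\pi\nu^2z/d)^{-m/2}$. So every such ball has prior probability at most $e^{-20m}$.

Let $\hat G$ be the lower-left block of any estimator. Apply the data processing inequality to the event $\|\hat G-G\|_F\le R$, under the joint law and under the product of the marginals. This gives Fano's inequality in the form
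$$P(\|\hat G-G\|_F\le R)\le\frac{I+\log2}{20m}\le0.1 .$$
By Markov's inequality, $T=k+\|G\|_F^2\le11k$ with probability at least $0.9$. Thus, with probability at least $0.8$,
$$\frac{\|\hat M-M^*\|_F}T\ge\frac R{11k}\ge c\,\nu\sqrt{z/k}.$$
The same then holds for at least one fixed value of $G$. Substituting the three choices of $(k,z)$, and combining with $\mathcal R\ge c\nu/\sqrt N$, proves (1). ∎

The hard instances are well conditioned. The nonzero eigenvalues in (8) are those of $I+G^\top G$, and $\mathbb E\|G\|_{\rm op}\le2\nu\sqrt z\le2$. So they lie in $[1,C]$ with probability at least $0.9$. In particular, absolute error of order $\nu\lambda_1r^{3/2}\sqrt{d/N}$ is unavoidable for $3\le r\le\min\{d/2,1/(\nu\sqrt\kappa)\}$.

## 6. Related Work on Inverted and Rank-One Measurements

### 6.1 Perceptual Adjustment Queries

The closest work is that of Xu et al. (2023), who introduced the model and identified its bias and heavy tails. They repeat each query, average and truncate the answers, and solve a least squares problem with a nuclear norm penalty. Repetition reduces the bias but leaves fewer distinct directions. Balancing these effects produces the exponent $1/3$. They reach the exponent $1/2$ only when the noise variance vanishes sufficiently fast with $N$. We know of no earlier minimax lower bound for this model.

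### 6.2 Rank-One Matrix Sensing

Recovery from $a_i^\top M^*a_i$ plus additive noise was studied by Cai and Zhang (2015) and Chen et al. (2015). In that setting it is known that the p.s.d. constraint can replace a penalty (Candès and Li, 2014; Demanet and Hand, 2014; Slawski et al., 2015; Kabanava et al., 2016). Observation 1 uses the same mechanism. Koltchinskii and Xia (2015) found an analogous transition to a fourth-root rate for density matrices. These results do not apply to the reciprocals $1/g_i$, because $1/\xi$ may be infinite or have no mean.

### 6.3 Losses and Proof Techniques

The stationarity condition of (2) is an unbiased estimating equation of quasi-likelihood type (Wedderburn, 1974). A loss of the same form is used to fit density ratios (Kanamori et al., 2009). The sample-size-dependent Huber threshold follows Catoni (2012) and Sun et al. (2020). Lemma 2 is an instance of the small-ball method of Mendelson (2015).

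The corrections in Section 4 are one-step estimators (van der Vaart, 1998). The shrinking bands in Theorem 6 follow localization methods for halfspaces (Balcan et al., 2007; Diakonikolas et al., 2018). Our form of Fano's inequality follows Duchi and Wainwright (2013). Rates $N^{-1}$ and $(N\log N)^{-1/2}$ are classical in fixed-dimensional nonregular models (Ibragimov and Has'minskii, 1981).

## 7. Conclusion and Discussion

Inverted measurements permit the parametric rate $N^{-1/2}$, with one answer per query direction and no dependence on the condition number. A reweighted convex loss is minimax optimal for every rank $r\ge3$. At ranks one and two, the very large answers make the range of $M^*$ easier to estimate, and the dependence on the dimension improves.

### 7.1 Limitations

Our lower bounds concern the non-adaptive Gaussian queries of Xu et al., and do not rule out better rates for adaptively chosen directions. We prove optimality for $\nu\le1$ and $N\ge Crd$, although Theorem 3 also covers larger noise. The estimators for ranks one and two need to know $r$ and $\nu$, and their guarantees are stated at constant confidence. We treat convex programs as exactly solvable, have not optimized constants, and report no experiments.

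## Appendix A. Proof of Lemma 1

Fix a unit vector $e$, and put $X=\zeta(e^\top a)^2$. For every integer $p\ge2$,
$$\mathbb E|X|^p\le v^2b^{p-2}\,\mathbb E(e^\top a)^{2p}\le v^2b^{p-2}2^pp!=\frac{p!}2(8v^2)(2b)^{p-2}.$$
Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) gives
$$|e^\top We|\le4v\sqrt{s/N}+2bs/N$$
with probability at least $1-2e^{-s}$.

The unit sphere has a $1/4$-net of size at most $9^d$, and $\|W\|_{\rm op}$ is at most twice the maximum of $|e^\top We|$ over this net. Take $s=9\bar d$ and use $2\cdot9^d\le e^{3\bar d}$ to obtain the tail bound. Integrating it over $\bar d\ge d$ gives the bound in expectation. ∎

## Appendix B. Proof of Lemma 8

Put $m=\|S\|_4^2$. We may assume $0<m<\infty$. Let $f_0$ be the standard Cauchy density, $p=\min\{m,1/2\}$, and $Q=(1-p)f+pf_0$. Write $f_{(s)}=f(\cdot-s)$. Then
$$\chi^2(f_{(s)}\|Q)\le2\int\frac{(f_{(s)}-f)^2}Q+2\int\frac{(f-Q)^2}Q .$$
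Since $Q\ge f/2$ and $Q\ge pf_0$, the second integral is at most $p^2(2+1/p)\le2p$. We bound the first integral in two cases.

- If $|s|\le1$, the Lipschitz property of $\varphi$ gives $|f_{(s)}-f|\le C(\varphi|s|+s^2)$. The difference vanishes outside $[-2,2]$, and $Q\ge cp$ on that interval. The integral is therefore at most $C(s^2+s^4/p)$.
- If $|s|>1$, then $Q\ge cp/s^2$ on the support of $f_{(s)}$. The integral is at most $2+Cs^2/p\le Cs^4/p$.

Thus $\chi^2(f_{(s)}\|Q)\le C(s^2+s^4/p+p)$ for every $s$. Mutual information is at most the average divergence from any fixed reference density. Using $\mathrm{KL}\le\log(1+\chi^2)$ and Jensen's inequality,
$$I(S;S+Z)\le\mathbb E\,\mathrm{KL}(f_{(S)}\|Q)\le\log\big(1+C(m+m^2/p+p)\big)\le\log\big(1+C(m+m^2)\big).$$
The last expression is at most $C\log(1+m)$. ∎
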